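# Ensembling Beats Optimally Tuned Regularization in Linear Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the weights of a pre-trained model and its fine-tuned version can reduce forgetting and improve downstream accuracy together. Hao et al. (2025) studied this effect in a spiked linear model. Their theorem compares the two estimators at a fixed ridge penalty, and its downstream guarantee requires that penalty to be too small.

We prove that the benefit survives optimal tuning. Suppose the pre-trained model is at least as accurate in high-variance directions as in low-variance ones, which we verify for three standard pre-training methods. Under a matching condition on the task shift and a signal-to-noise bound, every ridge fine-tuned model is strictly dominated on both tasks by an ensemble, with one explicit exception. The result concerns exact expected risks and holds above a sample size that is independent of the dimension and the spectrum. The downstream gain over the best penalty can be a constant factor, and the supremum of that factor is exactly two. In the regime of Hao et al., we also show that an explicit ensemble beats every penalty on the combined risk by a leading-order margin.

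## 1 Introduction

Ridge regularization and weight ensembling both keep a fine-tuned model close to its starting point. Hao et al. (2025) found that ensembling improves fine-tuned language models even after a search over the penalty. Their Theorem 5.1 treats a linear model whose covariances have two nonzero eigenvalue levels. Let $\lambda'$ be the penalty that minimizes the leading-order downstream risk there. The theorem says that ensembling lowers the downstream risk when $\lambda<\lambda'$, and the sum of the two task risks when $0<\lambda\le2\lambda'$. Both comparisons are with ridge at the same $\lambda$. This leaves a question open:

*Does ensembling achieve anything that a better choice of penalty cannot?*

We show that it does. The downstream advantage comes from the estimation error of pre-training, which the leading-order analysis discards.

### 1.1 High-level theoretical insights

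For general spectra, under Conditions 1 and 2 below, we prove the following.

1. (Dominance.) Apart from one explicit case, each ridge estimator is strictly worse on both tasks than some ensemble.
2. (Gain after tuning.) Ensembling improves the optimally tuned estimator without any change of penalty.
3. (Size of the gain.) The downstream gain has an explicit lower bound, and its largest possible size is a factor of two.

In the regime of Hao et al. we add a fourth result.

4. (Optimal forgetting trade-off.) An explicit ensemble is asymptotically optimal for each weighted sum of the two risks, while the whole ridge path is not.

## 2 Related Works

**Model ensemble.** Wortsman et al. (2022) and Ilharco et al. (2022) documented the benefits of interpolating pre-trained and fine-tuned weights. The closest work to ours is Hao et al. (2025), from whom we take the two-task model and the estimators. Li et al. (2023) analyze the forgetting trade-off of the ridge penalty under fixed design.

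**Improving on ridge regression.** Rescaled ridge estimators are classical (Lipovetsky and Conklin, 2005). Wu and Xu (2020) and Richards et al. (2021) showed that the alignment of signal and covariance governs optimal regularization. Our ordering condition is an anti-alignment condition of this kind. Freeman (2025) proves that scaling *up* the minimum-norm interpolator helps for aligned signals.

Dang et al. (2026) show that self-distillation improves ridge at every non-stationary penalty, and give a curvature test for beating the tuned risk. Stark et al. (2026) characterize, in the proportional limit, when tuned ridge is optimal among all continuous spectral filters. We show that one scalar below one already suffices, that it helps two tasks at once, and that it does so at finite sample size.

**Resolvent methods.** Removing columns by the Woodbury identity is standard (Bartlett et al., 2020), and Cheng and Montanari (2024) give dimension-free approximations of the ridge risk. The gain studied here can be smaller than any fixed approximation error. We therefore also control derivatives of the error with respect to the population eigenvalues.

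## 3 A Motivating Phenomenon

As an illustration, take a fixed design with diagonal sample covariance $\mathrm{diag}(\ell_i)$. Let $m_i$ be the squared error of the pre-trained model in coordinate $i$. Ridge multiplies the least-squares correction by $\ell_i/(\ell_i+\lambda)$, whereas the best multiplier is $n\ell_im_i/(n\ell_im_i+\tilde\sigma^2)$. A single $\lambda$ matches all these multipliers only if $m_i$ is constant.

Pre-training tends to make $m_i$ small where $\ell_i$ is large. If the tasks coincide and have equally informative data, then $n\ell_im_i\approx\tilde\sigma^2$, and the best multiplier is $1/2$ in every direction. Ensembling produces this multiplier. Ridge cannot produce it when the eigenvalues are spread out. Under random design the coordinates interact, and controlling that interaction is the main work of this paper.

## 4 Problem Setup and Notations

**Notation.** We write $\|v\|_A^2=v^TAv$ and $\langle v,v'\rangle=v^T\tilde\Sigma v'$. Unmarked norms are Euclidean or operator norms. The positive constants $c,C$ may change from line to line.

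Task 1 provides $N$ samples $Y=X\theta+\epsilon$, and Task 2 provides $n$ samples $\tilde Y=\tilde X\tilde\theta+\tilde\epsilon$. The covariances are
$$\Sigma=\mathrm{diag}(\ell_1,\dots,\ell_p),\qquad \tilde\Sigma=\mathrm{diag}(\ell_1,\dots,\ell_q,0,\dots,0),$$
where $2\le q\le p$ and $\ell_1\ge\dots\ge\ell_q>0$. We assume the following.

1. $\tilde X=Z\tilde\Sigma^{1/2}$, where $Z$ has i.i.d. symmetric $\sigma_x$-subgaussian entries of unit variance. The design $X$ has the same form with $\Sigma$.
2. $\tilde\epsilon$ is centered with covariance $\tilde\sigma^2I$, where $\tilde\sigma>0$.
3. The pre-trained estimator $\hat\theta_1$ is arbitrary. The triple $(\theta,\tilde\theta,\hat\theta_1)$ has finite second moments. This triple, $\tilde X$ and $\tilde\epsilon$ are independent.

The ridge estimator and the ensemble are
$$\hat\theta_\lambda=\hat\theta_1+\tilde X^T(\tilde X\tilde X^T+n\lambda I)^{-1}(\tilde Y-\tilde X\hat\theta_1),\qquad \hat\theta_\lambda^\tau=(1-\tau)\hat\theta_1+\tau\hat\theta_\lambda .$$
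Here $\tau\in[0,1]$, and $\lambda=0$ denotes the ridgeless limit. The excess risks are
$$\mathcal L_{\rm pre}(\hat\theta)=\mathbb E\|\hat\theta-\theta\|_\Sigma^2,\qquad \mathcal L_{\rm ft}(\hat\theta)=\mathbb E\|\hat\theta-\tilde\theta\|_{\tilde\Sigma}^2,\qquad \mathcal L_w=w\mathcal L_{\rm ft}+(1-w)\mathcal L_{\rm pre}.$$
Expectations include the designs unless we say otherwise.

Let $d=\tilde\theta-\hat\theta_1$. For $i\le q$ define
$$m_i=\mathbb E\,d_i^2,\qquad g_i=\mathbb E\,d_i(\tilde\theta-\theta)_i .$$
If an eigenvalue of $\tilde\Sigma$ is repeated, we replace $m_i$ and $g_i$ by their averages over the indices that share it.

**The shared-component model.** Hao et al. take $\theta=\theta_c+\alpha_1$ and $\tilde\theta=\theta_c+\alpha_2$. The vectors $\alpha_1,\alpha_2,\epsilon$ are centered with positive covariances $\zeta_1I,\zeta_2I,\sigma^2I$. They are independent of each other and of $\theta_c$, $\tilde\epsilon$ and the designs.

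**The spiked regime.** This is the shared-component model with $N=n\to\infty$, $\hat\theta_1=X^T(XX^T)^{-1}Y$ and $\|\theta_c\|=O(1)$. The eigenvalues are $\ell_i=1$ for $i\le k^*$ and $\ell_i=\gamma$ otherwise. For a fixed $\xi\in(0,1)$,
$$1\le k^*=O(1),\qquad n\ll p\ll n^{1+\xi},\qquad q\asymp n,\qquad q\gamma\asymp1,$$
$$\zeta_1=O(n^{-\xi}),\qquad \zeta_2\asymp\sigma^2\asymp\tilde\sigma^2\gg\max\{n^{-(1-\xi)/2},n^{-\xi}\}.$$
When there is at least one spike, Conditions 1 and 2 of Hao et al. imply these scalings.

## 5 Main Theorems and Interpretations

**Condition 1 (ordering).** $m_1\le\dots\le m_q$ and $g_1\ge\dots\ge g_q>0$.

**Condition 2 (signal-to-noise ratio).** For a constant $L\ge1$,
$$m_q\sum_{n/2<i\le q}\ell_i\le L\tilde\sigma^2,\qquad m_q\ell_1\le n^L\tilde\sigma^2 .$$

**Discussion on the conditions.** Condition 2 holds whenever $m_q\operatorname{tr}\tilde\Sigma\le L\tilde\sigma^2$ and $n\ge2$. Condition 1 implies $m_i>0$, and it is produced by pre-training itself.

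**Proposition 5.1.** *In the shared-component model, each of the following cases gives Condition 1 and $m_i\ge g_i$ for all $i$. In each case $m_1<m_q$ whenever $\ell_1>\ell_q$.*

- *(a) $\mathbb E\theta_c\theta_c^T=\zeta_cI$, the estimator $\hat\theta_1$ is ridge with the Task 1 optimal penalty $\sigma^2/(N(\zeta_c+\zeta_1))$, and $\mathcal L_{\rm ft}(\hat\theta_1)<\mathcal L_{\rm ft}(0)$.*
- *(b) $X$ is Gaussian, $\Sigma\succ0$, $N\ge p+2$, and $\hat\theta_1$ is least squares.*
- *(c) The spiked regime holds with $\xi\le1/4$ and $\zeta_1=O(n^{-3\xi})$. Here expectations are conditional on $X$, and the claim holds with probability at least $1-e^{-cn}$ for large $n$. Condition 2 holds as well.*

In case (a), the ordering holds as soon as the pre-trained model predicts Task 2 better than zero does.

To measure the strength of the ordering, put
$$\varphi_i=\frac{n\ell_i}{n\ell_i+\operatorname{tr}\tilde\Sigma},\qquad 
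\mathcal A=\frac{\sum_{i<j\le q}\varphi_i^2\varphi_j^2(\varphi_i-\varphi_j)(m_j-m_i)}{n\,m_q\sum_{i\le q}\varphi_i^2}.$$

**Theorem 5.2.** *There are $n_0$ and $c>0$, depending only on $L$ and $\sigma_x$, such that the following hold for all $n\ge n_0$ under Conditions 1 and 2.*

1. *(Dominance on both tasks.) Let $\lambda\ge0$ satisfy $\mathcal L_{\rm ft}(\hat\theta_\lambda)<\infty$. There are $\lambda^\circ\in[0,\lambda]$ and $\tau\in(0,1)$ such that*
$$\mathcal L_{\rm ft}(\hat\theta^\tau_{\lambda^\circ})<\mathcal L_{\rm ft}(\hat\theta_\lambda)\quad\text{and}\quad\mathcal L_{\rm pre}(\hat\theta^\tau_{\lambda^\circ})<\mathcal L_{\rm pre}(\hat\theta_\lambda),$$
*unless $m_1=m_q$ and $\lambda=\tilde\sigma^2/(nm_1)$. In that case no ensemble has smaller $\mathcal L_{\rm ft}$.*

2. *(Improvement after optimal tuning.) Let $w\in(0,1]$, and suppose $w<1$ or $m_1<m_q$. If $\lambda^*\in[0,\infty)$ minimizes $\mathcal L_w(\hat\theta_\lambda)$, then*
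$$\mathcal L_w(\hat\theta^\tau_{\lambda^*})<\min_{\lambda\ge0}\mathcal L_w(\hat\theta_\lambda)$$
*for all $\tau$ in a nonempty interval $(\tau_0,1)$. These $\tau$ also lower $\mathcal L_{\rm pre}$. A minimizer exists if $w=1$ or if $m_i\ge g_i$ for all $i$.*

3. *(Size of the improvement.) Suppose $L^{-1}\le m_i\operatorname{tr}\tilde\Sigma/\tilde\sigma^2\le L$ for all $i$, and let $\lambda^*$ minimize $\mathcal L_{\rm ft}(\hat\theta_\lambda)$. Then*
$$\min_\tau\mathcal L_{\rm ft}(\hat\theta^\tau_{\lambda^*})\le(1-c\mathcal A^2)\min_\lambda\mathcal L_{\rm ft}(\hat\theta_\lambda).$$

4. *(Sharp limit.) We have $\inf_{\lambda,\tau}\mathcal L_{\rm ft}(\hat\theta_\lambda^\tau)\ge\frac12\min_\lambda\mathcal L_{\rm ft}(\hat\theta_\lambda)$. The constant $\frac12$ cannot be increased, even within case (b) above.*

For an example of item 3, take $n$ eigenvalues $2/n$ with $m_i=\tilde\sigma^2$ and $n$ eigenvalues $1/n$ with $m_i=2\tilde\sigma^2$. Then $\mathcal A\asymp1$, so ensembling removes a fixed fraction of the optimally tuned risk.

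The next theorem needs no ordering condition. As in Hao et al., its risks are conditional on both designs, and the design entries need only be independent, centered and subgaussian with unit variance.

**Theorem 5.3.** *In the spiked regime, fix $w\in(0,1)$ and let $\lambda'=\tilde\sigma^2/(n\zeta_2)$. For large $n$, with probability at least $1-e^{-cn}$ over $X,\tilde X$,*
$$\mathcal L_w(\hat\theta_{\lambda'}^{\,w})\le\inf_{\lambda\ge0}\mathcal L_w(\hat\theta_\lambda)-\big(c\min\{w,1-w\}^2-o(1)\big)\zeta_2 .$$
*If $\alpha_2$ and $\tilde\epsilon$ are Gaussian, then also $\mathcal L_w(\hat\theta_{\lambda'}^{\,w})\le\inf_{\hat\theta}\mathcal L_w(\hat\theta)+o(\zeta_2)$. This infimum is over all functions of both data sets that agree with $\hat\theta_1$ on the coordinates $i>q$, which Task 2 does not use.*

**Comparison with previous results.** Item 3 of the theorem of Hao et al. stops short of the optimal penalty. Theorem 5.2 includes that penalty, allows general spectra, and discards no term of the risk. By Proposition 5.1(c), it applies to their own estimator in part of their regime.

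Their item 2 compares summed risks at a fixed penalty. Theorem 5.3 with $w=1/2$ compares against all penalties. Its margin has the order of the entire initial risk $\mathcal L_{\rm ft}(\hat\theta_1)\asymp\zeta_2$.

## 6 Proof Sketches of Theorem 5.2

### 6.1 Exact derivatives of the excess risks

Write $\mu=n\lambda$. At $\tau=1$, the derivatives of the downstream risk in $\tau$ and in $\mu$ are sums with the same coefficients and different resolvent weights (Lemma A.1). For small $\mu$, every term of the $\tau$-derivative is nonnegative.

For the remaining $\mu$, we show that ratios of these weights are ordered by the eigenvalues (Lemma A.2). Each required inequality becomes an equality when two eigenvalues coincide or one vanishes. An approximation in the $C^2$ norm therefore determines its sign, however small the eigenvalue gap is.

### 6.2 Comparison of estimators

We decrease $\mu$ and $\tau$ together, in the proportion that leaves the noise variance unchanged to first order. The orderings and Chebyshev's sum inequality show that this move decreases both risks. At an interior optimal penalty the change in $\mu$ has no first-order effect, so the gain comes from $\tau$. Appendix A gives the full proofs.

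## 7 Conclusion and Discussion

Ridge fine-tuning moves most freely in high-variance directions, where a pre-trained model needs the least correction. Ensembling reduces this movement in a way that no penalty reproduces.

Theorem 5.2 has limits. It averages over the fine-tuning design, uses symmetric i.i.d. entries, and does not make $n_0$ explicit. Some ordering assumption is needed, because reversing the ordering reverses the effect (Remark A.3). We do not know whether Condition 2 and the threshold $n_0$ can be removed.

## Appendix A. Proofs

### A.1 Notation

Indices run over $1,\dots,q$ unless stated otherwise. In A.1–A.5, constants depend only on $L$ and $\sigma_x$. Let $z_i$ be the $i$th column of $Z$, and put
$$\mu=n\lambda,\qquad W=\tilde X^T\tilde X,\qquad Q=\Big(\mu I+\sum_i\ell_iz_iz_i^T\Big)^{-1},\qquad \Pi=\Pi_\mu=\tilde X^TQ\tilde X .$$
With $y=\tilde Xd+\tilde\epsilon$ and $u=\tilde X^TQy$, the ensemble is $\hat\theta_1+\tau u$. Denote its risks by $R(\mu,\tau)$ on Task 2 and $R^{\rm pre}(\mu,\tau)$ on Task 1. Let
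$$R_0=\sum_i\ell_im_i,\qquad \mu_0=\frac{\tilde\sigma^2}{2m_q}.$$

For $\mu>0$ and $i\ne j$, define
$$h_i=\mathbb Ez_i^TQz_i,\qquad a_i=\mathbb Ez_i^TQ^2z_i,\qquad b_i=\mathbb Ez_i^TQ^3z_i,$$
$$a_{ij}=\mathbb E(z_i^TQz_j)^2,\qquad b_{ij}=\mathbb E(z_i^TQz_j)(z_i^TQ^2z_j),$$
and the ratios $r_i=b_i/a_i$ and $r_{ij}=b_{ij}/a_{ij}$. Finally, let
$$V_s=\sum_i\ell_i^2\,\mathbb Ez_i^TQ^sz_i=\mathbb E\operatorname{tr}\{\tilde\Sigma W(W+\mu I)^{-s}\},\qquad \bar r=V_3/V_2\in(0,1/\mu].$$
All derivatives of risks are evaluated at $\tau=1$.

### A.2 Excess risk decomposition

By independence,
$$R=\operatorname{tr}\big\{\mathbb E[dd^T]\,\mathbb E[(I-\tau\Pi)\tilde\Sigma(I-\tau\Pi)]\big\}+\tau^2\tilde\sigma^2V_2 .$$
The law of $\tilde X$ is unchanged by flipping the sign of a column or by exchanging columns with equal eigenvalues. Hence $\mathbb E[(I-\tau\Pi)\tilde\Sigma(I-\tau\Pi)]$ and $\mathbb E\Pi$ are diagonal, with equal entries at equal eigenvalues. In computing $R$ we may therefore assume $\mathbb Edd^T=\mathrm{diag}(m_i)$.

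Since $\mathbb E\Pi_{ii}=\ell_ih_i$ and $u$ is supported on the first $q$ coordinates,
$$R^{\rm pre}=R+2\tau G(\mu)+\text{const},\qquad G(\mu)=\mathbb E\langle u,\tilde\theta-\theta\rangle=\sum_i\ell_i^2h_ig_i>0. \tag{1}$$
The coefficients of these quadratics in $\tau$ extend continuously to $\mu=0$. For $V_2$, which may tend to infinity, this is monotone convergence. For the others it is dominated convergence.

**Lemma A.1.** *Let $\kappa_{ij}=\ell_i\ell_j(\ell_i-\ell_j)(m_j-m_i)$. For all $n$ and all $\mu>0$,*
$$\tfrac12\partial_\tau R=\sum_i\ell_i^2a_i(\tilde\sigma^2-\mu m_i)+\sum_{i<j}\kappa_{ij}a_{ij}, \tag{2}$$
$$-\tfrac12\partial_\mu R=\sum_i\ell_i^2b_i(\tilde\sigma^2-\mu m_i)+\sum_{i<j}\kappa_{ij}b_{ij}. \tag{3}$$

*Proof.* We have $u_i=\sqrt{\ell_i}z_i^TQy$ and $\partial_\mu u_i=-\sqrt{\ell_i}z_i^TQ^2y$. Given $\tilde X$, the mean of $yy^T$ is $\tilde\sigma^2I+\sum_j\ell_jm_jz_jz_j^T$, and the mean of $d_iy^T$ is $m_i\sqrt{\ell_i}z_i^TQQ^{-1}$. Therefore
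$$\mathbb E[(u_i-d_i)y^T\mid\tilde X]=\sqrt{\ell_i}\,z_i^TQ\Big[(\tilde\sigma^2-\mu m_i)I+\sum_j\ell_j(m_j-m_i)z_jz_j^T\Big]. \tag{4}$$
Multiply on the right by $\ell_i^{3/2}Qz_i$ for (2), or by $\ell_i^{3/2}Q^2z_i$ for (3). Then take expectations, sum over $i$, and combine the terms $(i,j)$ and $(j,i)$. ∎

Under Condition 1, every $\kappa_{ij}$ is nonnegative. Since $V_2$ decreases in $\mu$, (2) gives
$$\partial_\tau R\ge\tilde\sigma^2V_2(\mu_0)>0\qquad(0\le\mu\le\mu_0), \tag{5}$$
where $\mu=0$ is included when the risk there is finite.

### A.3 Term bounds

**Lemma A.2.** *Assume Condition 2, $\mu\ge\mu_0$ and $n\ge n_0$. Put $f_i=n\ell_i/(n\ell_i+\mu)$. Then $\ell_i^2a_i\asymp f_i^2/n$ for all $i$, and the following hold for $i<j$.*

- *(i) $0<a_{ij}\le2a_i$.*
- *(ii) $r_j-r_i\ge c(f_i-f_j)/\mu$ and $a_j/h_j\ge a_i/h_i$.*
- *(iii) $r_{ij}\le r_i$.*
- *(iv) $(1-\ell_j/\ell_i)\,a_{ij}/a_i\ge(1-\ell_j/\ell_k)\,a_{kj}/a_k$ whenever $i<k<j$.*

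*Proof.* The claims are invariant under a common rescaling of $\mu$ and the $\ell_i$, so take $\mu=1$. Condition 2 then gives $\sum_{l>n/2}\ell_l\le2L$ and $\ell_1\le2n^L$.

Let $T=\{i,j\}$, or $T=\{i,k,j\}$ for (iv). Let $Z_T$ consist of the columns indexed by $T$, and define, for $s=1,2,3$,
$$\Gamma=\Big(I+\sum_{l\notin T}\ell_lz_lz_l^T\Big)^{-1},\qquad t_s=\frac1n\mathbb E\operatorname{tr}\Gamma^s,\qquad \Xi_s=\frac1nZ_T^T\Gamma^sZ_T .$$

*Step 1: the $t_s$ are bounded below.* Choose a matrix $U$ with $n'=\lceil n/2\rceil$ orthonormal columns, depending only on the $z_l$ with $l\le n/2$ and orthogonal to them. Then
$$\operatorname{tr}\Gamma\ge\operatorname{tr}\{(U^T\Gamma^{-1}U)^{-1}\}\ge\frac{n'^2}{\operatorname{tr}\{U^T\Gamma^{-1}U\}},\qquad \mathbb E\operatorname{tr}\{U^T\Gamma^{-1}U\}\le n'(1+2L).$$
Jensen's inequality gives $t_1\ge1/(2+4L)$ and $t_1^s\le t_s\le1$.

*Step 2: concentration.* Regard the $\ell_l$ with $l\in T$ as free variables in $[0,2n^L]$, and reparametrize them by
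$$x_l=\frac{n\ell_lt_1}{1+n\ell_lt_1}.$$
The vector $x$ ranges over a cube, and $\Gamma,t_s,\Xi_s$ do not depend on it.

Write $Y=\mathcal O(\delta)$ if $Y/\delta$ and its first and second $x$-derivatives have bounded moments of every order, uniformly on the cube. The bounds may depend only on the order, $L$ and $\sigma_x$. By Hölder's inequality, these orders multiply under products.

Replacing one row of $Z$ changes one row and column of $\Gamma^{-1}$. By eigenvalue interlacing, it changes $\operatorname{tr}\Gamma^s$ by at most $1$. Apply Lemma B.2 to this trace, and Lemma B.3 to $\Xi_s$ conditionally on $\Gamma$, using $\|\Gamma\|\le1$. This gives
$$\Xi_s=t_sI+\mathcal O(n^{-1/2}).$$

*Step 3: factorization.* Put $D=\mathrm{diag}(\ell_l)_{l\in T}$, $F=\mathrm{diag}(x)$ and $\Delta=\Xi_1/t_1-I$. Then
$$I+nD\Xi_1=(I-F)^{-1}(I+F\Delta).$$
The left side is invertible, so $B=(I+F\Delta)^{-1}$ exists. The Woodbury identity gives
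$$QZ_T=\Gamma Z_TB(I-F),\qquad Q=\Gamma-\frac{\Gamma Z_TBFZ_T^T\Gamma}{nt_1}.$$
Consequently,
$$\begin{aligned}
n^{-1}Z_T^TQZ_T&=t_1[I+(I-F)\Delta B](I-F),\\
n^{-1}Z_T^TQ^2Z_T&=(I-F)B^T\Xi_2B(I-F),\\
n^{-1}Z_T^TQ^3Z_T&=(I-F)B^T(\Xi_3-\Xi_2BF\Xi_2/t_1)B(I-F).
\end{aligned}\tag{6}$$

If $\|\Delta\|\le1/2$, then $\|B\|\le2$. The complementary event has probability smaller than any power of $n^{-1}$. On it we use $B(I-F)=I-DZ_T^TQZ_T$ and $Q\preceq\Gamma$, which give
$$\|B\|\le(1+2n^{L+1})(1+2n^{L+1}\|\Xi_1\|).$$
Since $\partial_{x_l}B=-Be_le_l^T\Delta B$, it follows that $B=\mathcal O(1)$. The same bounds justify differentiating under expectations. Iterating $B=I-F\Delta B$ yields $B=I-F\Delta+\mathcal O(n^{-1})$.

*Step 4: expansions.* For the off-diagonal entries, the last expansion gives
$$t_1(\Delta B)_{ij}=(\Xi_1)_{ij}+\mathcal O(n^{-1}),$$
$$(B^T\Xi_2B)_{ij}=(\Xi_2)_{ij}-\beta(x_i+x_j)(\Xi_1)_{ij}+\mathcal O(n^{-1}),$$
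where $\beta=t_2/t_1\in[c,1]$. By independence, $n\mathbb E[(\Xi_1)_{ij}(\Xi_s)_{ij}]=t_{s+1}$ for $s=1,2$.

Let $\rho$ denote a deterministic function of $x$ with $C^2$ norm at most $Cn^{-1/2}$, possibly different at each occurrence. Taking expectations in (6) gives
$$h_i=n(1-x_i)(t_1+\rho),\qquad a_i=n(1-x_i)^2(t_2+\rho),\qquad b_i=n(1-x_i)^2(t_3-\beta t_2x_i+\rho),$$
$$a_{ij}=n(1-x_i)^2(1-x_j)^2(t_2+\rho),$$
$$b_{ij}=n(1-x_i)^2(1-x_j)^2\big(t_3-\beta t_2(x_i+x_j)+\rho\big).$$
Since $t_1f_i\le x_i\le f_i$, these imply (i) and $\ell_i^2a_i\asymp f_i^2/n$ for large $n$. By symmetry the latter also holds for $j$. They further give
$$r_i=\frac{t_3}{t_2}-\beta x_i+\rho,\qquad \frac{a_i}{h_i}=\beta(1-x_i)+\rho, \tag{7}$$
$$r_i-r_{ij}=\beta x_j+\rho,\qquad \log\frac{a_{ij}}{a_i}=2\log(1-x_j)+\rho. \tag{8}$$

*Step 5: exact signs.* The columns are identically distributed, so $r_j$ is obtained from $r_i$ by exchanging $x_i$ and $x_j$. By (7),
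$$r_j-r_i\ge(\beta-Cn^{-1/2})(x_i-x_j).$$
The same bound holds for $a_j/h_j-a_i/h_i$. Since $x_i-x_j\ge t_1(f_i-f_j)$, this proves (ii).

When $x_j=0$, the column $z_j$ is independent of $(Q,z_i)$, so $a_{ij}=a_i$ and $b_{ij}=b_i$ exactly. Both remainders in (8) therefore vanish on the face $x_j=0$. The first is then at most $Cn^{-1/2}x_j$ in absolute value, which proves (iii).

For (iv) we may assume $\ell_k>\ell_j$, since otherwise the right side is zero. The derivatives in $x_i$ and $x_k$ of the second remainder in (8) also vanish on that face. They are therefore bounded by $Cn^{-1/2}x_j$. Exchanging $x_i$ and $x_k$ gives
$$\Big|\log\frac{a_{ij}}{a_i}-\log\frac{a_{kj}}{a_k}\Big|\le Cn^{-1/2}x_j(x_i-x_k).$$
On the other hand, $1-\ell_j/\ell_i=(x_i-x_j)/(x_i(1-x_j))$, so
$$\log\frac{1-\ell_j/\ell_i}{1-\ell_j/\ell_k}=\int_{x_k}^{x_i}\frac{x_j\,dv}{v(v-x_j)}\ge x_j(x_i-x_k).$$
For large $n$, these two bounds prove (iv). ∎

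### A.4 Analysis of both risks: items 1 and 2 of Theorem 5.2

For $\mu\ge\mu_0$, consider the directional derivative $\mathcal D=\bar r\,\partial_\tau+\partial_\mu$.

**The downstream risk.** Put $\omega_i=\ell_i^2a_i$, so that $\sum_i\omega_i=V_2$ and $\sum_i\omega_i(r_i-\bar r)=0$. Lemma A.1 gives
$$\tfrac12\mathcal DR=\mu\sum_i\omega_i(r_i-\bar r)m_i+\sum_{i<j}\kappa_{ij}a_{ij}(\bar r-r_{ij}). \tag{9}$$
Define $\psi_j(i)=(1-\ell_j/\ell_i)(a_{ij}/a_i)(m_j-m_i)$ for $i<j$, and $\psi_j(i)=0$ otherwise. By Lemma A.2(iii), the last sum in (9) is at least
$$\sum_j\ell_j\sum_i\omega_i\psi_j(i)(\bar r-r_i).$$
By (iv) and Condition 1, $\psi_j(i)$ is nonincreasing in $i$. By (ii), $r_i$ is nondecreasing. Lemma B.1 shows that each inner sum is nonnegative.

Applying Lemmas B.1 and A.2 to the first sum in (9) now yields
$$\tfrac12\mathcal DR\ge\frac{\mu}{V_2}\sum_{i<j}\omega_i\omega_j(r_j-r_i)(m_j-m_i)\ge\frac cn\cdot\frac{\sum_{i<j}f_i^2f_j^2(f_i-f_j)(m_j-m_i)}{\sum_if_i^2}. \tag{10}$$
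Thus $\mathcal DR\ge0$. If $m_1<m_q$, then $\ell_1>\ell_q$ by the averaging convention, and so $\mathcal DR>0$.

**The forgetting term.** We have $G'=-\sum_i\ell_i^2a_ig_i$. The sequence $g_i$ is nonincreasing and $a_i/h_i$ is nondecreasing. Lemma B.1 with weights $\ell_i^2h_i$ gives $-G'\le GV_2/V_1$. Hence
$$\mathcal D(\tau G)\ge G\,(V_3/V_2-V_2/V_1)>0. \tag{11}$$

To justify strictness, write $V_s=\int(v+\mu)^{-s}\nu(dv)$. Here $\nu$ is the mean of the measure that gives mass $v\|e\|_{\tilde\Sigma}^2$ to each eigenvalue $v>0$ of $W$, with unit eigenvector $e$. Cauchy–Schwarz gives $V_2^2\le V_1V_3$. Equality would force $W^2=v_0W$ almost surely for some constant $v_0>0$, and hence on the whole support of $Z$.

That support contains a matrix with all entries equal to some $a\ne0$, and also the same matrix with its first entry negated. The two resulting matrices $W$ have equal traces but ranks one and two. This contradicts $\operatorname{tr}W=v_0\operatorname{rank}W$.

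**Item 1.** If $\mu\le\mu_0$, then (1) and (5) show that slightly decreasing $\tau$ lowers both risks.

If $\mu>\mu_0$ and $m_1<m_q$, then (1), (10) and (11) give $\mathcal DR>0$ and $\mathcal DR^{\rm pre}>0$. Both risks are therefore smaller at $(\mu-\delta,1-\bar r\delta)$ for small $\delta>0$.

Suppose $\mu>\mu_0$ and all $m_i$ equal $m$. Then $\mathcal DR=0$, $\mathcal DR^{\rm pre}>0$ and $\partial_\tau R=2(\tilde\sigma^2-\mu m)V_2$. If $\mu\ne\tilde\sigma^2/m$, a small change of $\bar r$ with the appropriate sign makes both directional derivatives positive.

If $\mu=\tilde\sigma^2/m$, then (4) vanishes. So $u$ minimizes the downstream risk among all updates linear in $y$, and these include all ensembles.

**Item 2.** By (1), the weighted risk is $R_w=R+2(1-w)\tau G+\text{const}$. Let $\mu^*$ be a minimizer. If $\mu^*\le\mu_0$, then (5) gives $\partial_\tau R_w>0$. Otherwise $\partial_\mu R_w=0$, and (10) and (11) give $\bar r\,\partial_\tau R_w=\mathcal DR_w>0$. In both cases $\partial_\tau R^{\rm pre}=\partial_\tau R_w+2wG>0$ as well.

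For existence, note that as $\mu\to\infty$,
$$R_w(\mu,1)=\mathcal L_w(\hat\theta_1)-\frac{2n}{\mu}\sum_i\ell_i^2\big(m_i-(1-w)g_i\big)+O(\mu^{-2}).$$
The sum is positive in the stated cases. By continuity, the minimum is attained at a finite $\mu$. ∎

**Remark A.3.** Expression (9) is linear in $(m_i)$ and vanishes on constant sequences. Suppose instead that $(m_i)$ is nonincreasing and nonconstant, and use $m_1$ in place of $m_q$ in Condition 2 and in $\mu_0$. The same argument gives $\mathcal DR<0$ for $\mu\ge\mu_0$. At any stationary penalty in that range, $\partial_\tau R<0$. By convexity, every $\tau<1$ then increases the downstream risk.

### A.5 Analysis of $\mathcal L_{\rm ft}$: items 3 and 4 of Theorem 5.2

**Item 3.** The hypothesis gives $R_0\asymp\tilde\sigma^2$ and $\mu_0\asymp\operatorname{tr}\tilde\Sigma$. Whenever $\mu\asymp\operatorname{tr}\tilde\Sigma$, we have $f_i\asymp\varphi_i$ and $f_i-f_j\asymp\varphi_i-\varphi_j$. Let $H=\frac12\partial_\tau R$ at $\mu^*$. We claim that $H\ge c\tilde\sigma^2\mathcal A$.

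If $\mu^*\le\mu_0$, then (5) and Lemma A.2 at $\mu_0$ give
$$H\ge c\tilde\sigma^2\sum_i\varphi_i^2/n\ge c\tilde\sigma^2\mathcal A.$$

If $\mu^*>\mu_0$, then (3) vanishes. Parts (i) and (iii) of Lemma A.2 give $b_{ij}\le2b_i$, and we have $0\le\kappa_{ij}\le\ell_i^2\ell_jm_j$. Hence
$$0\le V_3(\tilde\sigma^2-\mu^*m_1+2R_0),$$
so $\mu^*\asymp\operatorname{tr}\tilde\Sigma$. Now $H=\mathcal DR/(2\bar r)\ge\mu^*\mathcal DR/2$, and (10) gives $H\ge c\mu^*m_q\mathcal A\ge c\tilde\sigma^2\mathcal A$. This proves the claim.

Put $M=\mathbb E\|u\|_{\tilde\Sigma}^2$. Then $H=M-\mathbb E\langle u,d\rangle$, where $\mathbb E\langle u,d\rangle=\sum_i\ell_im_i\mathbb E\Pi_{ii}\in(0,R_0]$. Thus $H<M$. Also, $R(\mu^*,1)\le R_0$ implies $M\le2R_0$. The choice $\tau=1-H/M$ lowers the risk by
$$H^2/M\ge c\mathcal A^2R_0\ge c\mathcal A^2R(\mu^*,1).$$

**Item 4.** Write $d-\tau u=\tau(d-u)+(1-\tau)d$. The cross term $\mathbb E\langle d-u,d\rangle=\sum_i\ell_im_i(1-\mathbb E\Pi_{ii})$ is nonnegative. Therefore
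$$R(\mu,\tau)\ge\tau^2R(\mu,1)+(1-\tau)^2R_0\ge\tfrac12\min_{\mu}R(\mu,1).$$

For sharpness, take case (b) with both designs Gaussian. Fix $p=q>8$, and set $\ell_i=2^{-i}$, $\sigma=\tilde\sigma=1$, $N=n$ and $\zeta_1=\zeta_2=n^{-2}$. By A.6,
$$m_i=2n^{-2}+\frac1{(n-p-1)\ell_i}.$$
Conditions 1 and 2 hold with $L=1$ for large $n$. As $n\to\infty$,
$$nR(0,\tfrac12)=\frac n4\Big(R_0+\frac p{n-p-1}\Big)\to\frac p2 .$$

For ridge, $nR(n\lambda,1)\ge\mathbb E\,\Phi(W/n,\lambda)$, where
$$\Phi(S,\lambda)=\lambda^2\operatorname{tr}\{\Sigma(S+\lambda I)^{-1}\Sigma^{-1}(S+\lambda I)^{-1}\}+\operatorname{tr}\{\Sigma S(S+\lambda I)^{-2}\}.$$
This function is continuous at $S=\Sigma$, uniformly in $\lambda\ge0$. Summing two geometric series gives
$$\Phi(\Sigma,\lambda)=p-2\sum_i\frac{\ell_i\lambda}{(\ell_i+\lambda)^2}\ge p-2\sum_i\min\Big\{\frac{\ell_i}\lambda,\frac\lambda{\ell_i}\Big\}\ge p-8.$$
The law of large numbers and Fatou's lemma give $\liminf_n\, n\min_\mu R(\mu,1)\ge p-8$. The limit superior of the ratio of optimal risks is thus at most $p/(2(p-8))$, which tends to $1/2$ as $p\to\infty$. ∎

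### A.6 Analysis of pre-training: Proposition 5.1

**Case (a).** Let $\mu_1=\sigma^2/(\zeta_c+\zeta_1)$, $P=X^T(XX^T+\mu_1I)^{-1}X$ and $\pi_i=\mathbb EP_{ii}$. Since $\mathbb E[YY^T\mid X]=(\zeta_c+\zeta_1)(XX^T+\mu_1I)$,
$$\mathbb E\hat\theta_1\hat\theta_1^T=(\zeta_c+\zeta_1)\mathbb EP,\qquad\mathbb E\hat\theta_1\tilde\theta^T=\zeta_c\mathbb EP,\qquad\mathbb E\hat\theta_1\alpha_1^T=\zeta_1\mathbb EP.$$
It follows that
$$m_i=\zeta_c+\zeta_2-(\zeta_c-\zeta_1)\pi_i,\qquad g_i=\zeta_2+\zeta_1\pi_i\le m_i.$$
In particular, $\mathcal L_{\rm ft}(\hat\theta_1)<\mathcal L_{\rm ft}(0)$ is equivalent to $\zeta_c>\zeta_1$.

It remains to show that $\ell_i>\ell_j$ implies $\pi_i>\pi_j$. Write the columns of $X$ as $\sqrt{\ell_l}\eta_l$. Then $P_{ii}=v/(1+v)$, where
$$v=\ell_i\eta_i^T\Big(\mu_1I+\sum_{l\le p,\ l\ne i}\ell_l\eta_l\eta_l^T\Big)^{-1}\eta_i .$$
Exchanging $\ell_i$ and $\ell_j$ lowers $v$, strictly when $\eta_i\ne0$. The same exchange turns $\pi_i$ into $\pi_j$.

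**Case (b).** Here $d=\alpha_2-\alpha_1-(X^TX)^{-1}X^T\epsilon$. The inverse Wishart mean $\mathbb E(X^TX)^{-1}=\Sigma^{-1}/(N-p-1)$ gives
$$g_i=\zeta_1+\zeta_2,\qquad m_i=g_i+\frac{\sigma^2}{(N-p-1)\ell_i}.$$

**Case (c).** The following estimates hold throughout the spiked regime and use neither symmetry nor identical distribution. Constants may now depend on those of the regime.

Let $K=XX^T$, $P=X^TK^{-1}X$ and
$$d'=\theta_c-\hat\theta_1=(I-P)\theta_c-P\alpha_1-X^TK^{-1}\epsilon .$$
Use the subscripts $h$, $b$ and $t$ for the index sets $i\le k^*$, $k^*<i\le q$ and $k^*<i\le p$. By Lemmas B.3 and B.4, with probability at least $1-e^{-cn}$,
$$X_h^TX_h\succeq\tfrac n2I,\qquad\|X_b\|\le C,\qquad\|X_b\|_F^2\asymp n, \tag{12}$$
and all eigenvalues of $K_t=X_tX_t^T$ are of order $p/n$.

Put $S=X_h^TK_t^{-1}X_h\succeq c(n^2/p)I$. The Woodbury identity gives $K^{-1}X_h=K_t^{-1}X_h(I+S)^{-1}$. Hence
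$$I-P_{hh}=(I+S)^{-1}\preceq\frac{Cp}{n^2}I,\qquad X_h^TK^{-2}X_h\preceq\frac{Cn}pS(I+S)^{-2}\preceq\frac CnI .$$
All eigenvalues of $K$ are at least $cp/n$, and at most $k^*$ of them exceed $Cp/n$. Together with (12), this yields
$$\operatorname{tr}\{X_b^TK^{-2}X_b\}\asymp n^3/p^2,\qquad\operatorname{tr}P_{bb}\le Cn^2/p .$$

Let $m_h'$ and $m_b'$ be the block averages of $\mathbb E[d_i'^2\mid X]$. In the first block use $((I-P)\theta_c)_i^2\le(1-P_{ii})\|\theta_c\|^2$, and in the second use $\|(I-P)\theta_c\|\le C$. We obtain
$$m_h'\le\zeta_1+C\Big(\frac p{n^2}+\frac{\sigma^2}n\Big),\qquad \frac{c\sigma^2n^2}{p^2}\le m_b'\le\zeta_1+C\Big(\frac1n+\frac{\sigma^2n^2}{p^2}\Big).$$
Both averages are $o(\zeta_2)$, so
$$\mathbb E\big[\|d'\|_{\tilde\Sigma}^2\mid X\big]=o(\zeta_2). \tag{13}$$

The two values of $m_i$ are $\zeta_2+m_h'$ and $\zeta_2+m_b'$, so Condition 2 holds. Also, $g_i$ is the block average of $\zeta_2+\zeta_1P_{ii}$, which is at most $m_i$. The block averages of $P_{ii}$ tend to $1$ and $0$ respectively, so the $g_i$ are ordered.

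Finally, suppose $\xi\le1/4$ and $\zeta_1=O(n^{-3\xi})$. Then $\sigma^2n^2/p^2\gg n^{-3\xi}$, $p/n^2\ll n^{-3\xi}$ and $n^2/p^2\gg1/n$. Thus $m_h'\ll m_b'$, which gives $m_1<m_q$. ∎

### A.7 Analysis of the weighted risk: Theorem 5.3

Work on the event where (13) holds and $\tilde X$ satisfies (12). For any vector $v$ we have $\sqrt{n/2}\,\|v_h\|\le\|\tilde Xv\|+C\|v_b\|$. Since $\gamma\asymp1/n$, this gives
$$\tilde\Sigma\preceq\frac Cn(W+I). \tag{14}$$
By Lemma B.3, with probability at least $1-e^{-cn}$ we also have
$$\mathbb E\big[\|\tilde Xd'\|^2\mid X,\tilde X\big]\le2n\,\mathbb E\big[\|d'\|_{\tilde\Sigma}^2\mid X\big]. \tag{15}$$
All expectations below are conditional on the designs.

For any $\hat\theta$ that agrees with $\hat\theta_1$ beyond coordinate $q$, completing the square gives
$$\mathcal L_w(\hat\theta)=C_w+\mathbb E\|\hat\theta-\theta_c-w\alpha_2-(1-w)\alpha_1\|_{\tilde\Sigma}^2, \tag{16}$$
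where $C_w$ does not depend on $\hat\theta$.

Let $\mu'=n\lambda'\asymp1$, $y^0=\tilde X\alpha_2+\tilde\epsilon$, $u_\mu^0=\tilde X^TQy^0$ and $R_*=\mathbb E\|u_{\mu'}^0-\alpha_2\|_{\tilde\Sigma}^2$. The error $u_{\mu'}^0-\alpha_2$ is uncorrelated with $y^0$. The pair $(\alpha_2,\tilde\epsilon)$ is centered and independent of $(d',\alpha_1)$. Therefore
$$\mathcal L_w(\hat\theta_\lambda^\tau)=C_w+w^2R_*+\mathbb E\|\tau u_\mu^0-wu_{\mu'}^0\|_{\tilde\Sigma}^2+\mathbb E\|(I-\tau\Pi_\mu)d'+(1-w)\alpha_1\|_{\tilde\Sigma}^2. \tag{17}$$

**The ensemble.** At $(\mu,\tau)=(\mu',w)$, the first expectation in (17) vanishes. By (14), $\|\Pi_{\mu'}d'\|_{\tilde\Sigma}^2\le(C/n)\|\tilde Xd'\|^2$. So (13), (15) and $\zeta_1\ll\zeta_2$ make the second expectation $o(\zeta_2)$. Hence
$$\mathcal L_w(\hat\theta_{\lambda'}^{\,w})=C_w+w^2R_*+o(\zeta_2).$$

**All estimators.** In the Gaussian case, reveal $\theta_c$, $\alpha_1$ and $\epsilon$ to the estimator. The remaining data are equivalent to $y^0$, and $\mathbb E[\alpha_2\mid y^0]=u_{\mu'}^0$. Thus (16) is at least $C_w+w^2R_*$, which proves the second claim.

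**The ridge path.** Let $J=\Pi_\mu-w\Pi_{\mu'}$. By (17),
$$\mathcal L_w(\hat\theta_\lambda)\ge C_w+w^2R_*+\zeta_2\operatorname{tr}\{\tilde\Sigma J^2\}.$$

If $\mu\le\sqrt n$, then $\Pi_\mu\succeq\Pi_{\sqrt n}$, and (14) gives
$$1-(\Pi_\mu)_{11}\le\sqrt n\,[(W+I)^{-1}]_{11}\le Cn^{-1/2}.$$
Hence $\operatorname{tr}\{\tilde\Sigma J^2\}\ge J_{11}^2\ge(1-w)^2-o(1)$.

If $\mu>\sqrt n$, then (12) for $\tilde X$ gives
$$\operatorname{tr}\Pi_\mu\le k^*+\frac{\|\tilde X_b\|_F^2}\mu\le C\sqrt n,\qquad\operatorname{tr}\Pi_{\mu'}\ge\frac{\|\tilde X_b\|_F^2}{\|\tilde X_b\|^2+\mu'}\ge cn .$$
The matrix $J$ has rank at most $n$ and is supported on the first $q$ coordinates. Hence
$$\operatorname{tr}\{\tilde\Sigma J^2\}\ge\gamma(\operatorname{tr}J)^2/n\ge cw^2-o(1).$$
Both bounds are uniform in $\mu$, which proves the first claim. ∎

## Appendix B. Auxiliary Lemmas

The first lemma follows by expanding its right side. The others are in Vershynin (2018), and their constants depend only on $\sigma_x$.

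**Lemma B.1 (Chebyshev's sum identity).** *For positive weights $\omega_i$ and $\bar v=\sum_i\omega_iv_i/\sum_i\omega_i$,*
$$\sum_i\omega_i(v_i-\bar v)v_i'=\frac{\sum_{i<j}\omega_i\omega_j(v_j-v_i)(v_j'-v_i')}{\sum_i\omega_i}.$$

**Lemma B.2 (bounded differences; Theorem 2.9.1).** *Let $f$ be a function of $n$ independent arguments that changes by at most $1$ when any one argument changes. Then $\Pr(|f-\mathbb Ef|>t)\le2e^{-2t^2/n}$.*

**Lemma B.3 (Hanson–Wright; Theorem 6.2.1).** *If $v$ has independent centered $\sigma_x$-subgaussian entries and $A$ is a fixed square matrix, then*
$$\Pr\big(|v^TAv-\mathbb Ev^TAv|>t\big)\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|\}\big).$$

**Lemma B.4 (singular values; Theorem 4.6.1).** *Let $A$ be an $a\times b$ matrix with independent centered $\sigma_x$-subgaussian entries of unit variance. With probability at least $1-2e^{-t^2}$, every unit vector $v$ satisfies $\big|\,\|Av\|-\sqrt a\,\big|\le C(\sqrt b+t)$.*
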